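# Sharp Bounds on the Maratos Effect for an Augmented Lagrangian Merit Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gill, Murray, Saunders and Wright showed that their SQP algorithm NPSQP eventually takes unit steps if its search directions are superlinear and its multiplier estimates satisfy two rate conditions. We determine what remains without those two conditions. Consider a run with superlinear directions that converges to a nondegenerate solution, with bounded Hessian approximations and sufficient-decrease parameter at most $1/4$. Let $\kappa$ be the largest eigenvalue of the Hessian of the Lagrangian divided by a positive lower bound on the eigenvalues of the approximations. If the penalty parameter is ever positive, convergence is $N$-step Q-superlinear, and for $\kappa>3/2$ the least $N$ that can be guaranteed is within four of $\log\kappa/\log(1/\beta)$. Here $\beta\in[\frac13,\frac23)$ is an explicit measure of linesearch accuracy. The lower bound is attained on a convex problem in one variable, with specially chosen approximations. Further examples show that convergence can be linear if the penalty parameter is increased minimally rather than doubled, or if the directions are only two-step superlinear. Finally, while the penalty parameter keeps its initial value of zero, NPSQP can cycle, even with BFGS updates. Its global convergence theorem is therefore false as stated.

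**Keywords:** constrained optimization, sequential quadratic programming, merit function, Maratos effect, lower bounds.

## 1. Unit Steps in Sequential Quadratic Programming

A merit function should force a sequential quadratic programming (SQP) method to converge without obstructing its fast final steps. This paper measures the obstruction caused by the smooth augmented Lagrangian of Gill, Murray, Saunders and Wright [4], which underlies the codes NPSOL and SNOPT [3].

The problem is

$$\text{(NP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)\ge0,$$

where $f$ and $c$ are twice continuously differentiable. We write $g$ for the gradient of $f$ and $A$ for the Jacobian of $c$. A Kuhn-Tucker pair is denoted by $(x^*,\lambda^*)$, and $W$ is the Hessian of $f-\lambda^{*T}c$ at $x^*$. The iteration index $k$ is usually omitted.

The search direction $p$ minimizes $g^Tp+\frac12p^THp$ subject to $c+Ap\ge0$, where $H$ is positive definite. The multiplier $\mu$ of this quadratic program (QP) satisfies

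$$g+Hp=A^T\mu,\qquad \mu^T(c+Ap)=0,\qquad \mu\ge0. \tag{1.1}$$

Algorithm NPSQP of [4] maintains an estimate $\lambda$, which it moves along $\xi=\mu-\lambda$ as $x$ moves along $p$. In [4, Section 5], unit steps are shown to be accepted eventually if

$$x+p-x^*=o(\|x-x^*\|), \tag{1.2a}$$
$$\mu-\lambda^*=o(\|\lambda-\lambda^*\|), \tag{1.2b}$$
$$\|\xi\|=O(\|p\|). \tag{1.2c}$$

Only (1.2a) says that the step is good, so one would like to remove the other two conditions. We show that (1.2c) cannot be removed, and we find the cost of removing both, up to an additive constant.

Section 2 reviews earlier work, and Section 3 gives the algorithm and our assumptions. Section 4 bounds the number of consecutive iterations that the linesearch can spoil under (1.2a). Section 5 constructs runs that match the bound for positive penalty parameters. Section 6 contains examples of linear convergence and of cycling.

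## 2. Background on the Merit Function

### 2.1. The Maratos effect

Maratos [6] found that a penalty function can reject superlinear steps arbitrarily near a solution. Powell and Yuan [9] avoided this with an augmented Lagrangian whose multiplier is a function of $x$. Searching in $x$ and $\lambda$ together goes back to Tapia [11] and Schittkowski [10]. Murray and Prieto [7] extended the analysis of [4] to incomplete QP solutions, again with conditions on the multiplier estimates in their rate results.

The merit function of [4] remains in use [5, 12], and it is described in [5] as free of the Maratos effect. We know of no earlier quantitative bound, upper or lower, for this merit function under (1.2a) alone.

### 2.2. Superlinear directions

Let the columns of $Z$ be an orthonormal basis for the null space of the active constraint gradients. Boggs, Tolle and Wang [1] characterized superlinear steps by $Z^T(H-W)p=o(\|p\|)$. This leaves the block of $H$ normal to the constraints free. Near a nondegenerate vertex, for example, $p$ is Newton's step for the active constraints whatever the choice of $H$.

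Powell [8] obtained two-step superlinear convergence when only the reduced Hessian $Z^THZ$ is accurate along the steps. Byrd [2] and Yuan [14] showed that one-step convergence can then fail, and Wu, Wang and Hu [13] gave an example of such a failure for stabilized SQP. In those examples the directions are at fault. In our lower bound every direction is quadratically convergent, and the whole loss is due to the linesearch.

## 3. Statement of the Algorithm

The merit function is

$$L(x,\lambda,s,\rho)=f(x)-\lambda^T(c(x)-s)+\tfrac12\rho\|c(x)-s\|^2 .$$

Fix $0<\sigma\le\eta<\frac12$, and take $\lambda_0=\mu_0$. Let $\rho^-$ be the penalty parameter inherited from the previous iteration. Its initial value is zero in [4], and we allow any nonnegative value. An iteration of NPSQP is as follows.

1. Compute $p$ and $\mu$, and stop if $p=0$.

2. Set $s_i=\max(0,c_i)$ if $\rho^-=0$, and $s_i=\max(0,c_i-\lambda_i/\rho^-)$ otherwise. Put $r=c-s$, $q=Ap+r$ and $\phi(\alpha)=L(x+\alpha p,\lambda+\alpha\xi,s+\alpha q,\rho)$. Keep $\rho=\rho^-$ if this gives
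$$\phi'(0)\le-\tfrac12p^THp. \tag{3.1}$$
Otherwise *increase* the penalty parameter to $\rho=\max(2\|\xi\|/\|r\|,\,2\rho^-)$.

3. Take $\alpha=1$ if
$$\phi(1)-\phi(0)\le\sigma\phi'(0)\quad\text{and}\quad\phi'(1)\le\eta|\phi'(0)|. \tag{3.2}$$
Otherwise call the iteration *shortened*, and take $\alpha\in(0,1)$ with
$$\phi(\alpha)-\phi(0)\le\sigma\alpha\phi'(0)\quad\text{and}\quad|\phi'(\alpha)|\le\eta|\phi'(0)|. \tag{3.3}$$

4. Replace $(x,\lambda)$ by $(x+\alpha p,\lambda+\alpha\xi)$, and choose the next $H$.

Note that $\lambda\ge0$ throughout. By (1.1),

$$-\phi'(0)=p^THp+\mu^Ts+2\xi^Tr+\rho\|r\|^2, \tag{3.4}$$

so (3.1) always holds after Step 2.

Section 4 concerns an infinite run that satisfies the following assumptions.

(i) $x_k\to x^*$, and linear independence of the active gradients and strict complementarity hold at $x^*$.

(ii) $\{H_k\}$ is bounded, and its eigenvalues are at least $\gamma>0$.

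(iii) Condition (1.2a) holds.

(iv) $\sigma\le\frac14$.

Let $\tau\in[0,\eta]$ be any number such that $\phi'(\alpha_k)\ge(\tau+o(1))\phi'(0)$ on shortened iterations. The value $\tau=\eta$ always qualifies, and $\tau=0$ corresponds to an exact linesearch. Define

$$\kappa=\max\{1,\lambda_{\max}(W)/\gamma\},\qquad \beta=\frac{1+2\tau}{3},\qquad \delta_k=\|x_k-x^*\|.$$

A hat selects the components belonging to constraints active at $x^*$.

## 4. Multi-Step Superlinear Convergence

Assumptions (i)–(iv) hold throughout this section. The penalty parameter may be unbounded, so we first control the quantities that it multiplies. The argument refines Lemmas 4.4 and 4.7 of [4].

**Lemma 4.1.** *For large $k$, $\delta_{k+1}\le\delta_k$, $\hat c+\hat Ap=0$, and the inactive components of $\mu$ vanish. Moreover,*

$$\mu\to\lambda^*,\qquad\lambda\to\lambda^*,\qquad\rho\|p\|^2\to0,\qquad\rho\|r\|\to0 .$$

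*If some $\rho_k$ is positive, then $\hat s=0$ for large $k$.*

**Proof.** By (iii), $\|p_k\|/\delta_k\to1$ and

$$x_{k+1}-x^*=(1-\alpha_k)(x_k-x^*)+\alpha_k\,o(\delta_k). \tag{4.1}$$

Hence $(1-2\alpha_k)\delta_k\le\delta_{k+1}\le\delta_k$ eventually. Since $0<\delta_k\to0$, we have $\sum\alpha_k=\infty$.

As $p\to0$, the inactive constraints are eventually inactive in the QP. Then (1.1) and (i) give $\mu\to\lambda^*$ and $\hat c+\hat Ap=0$. Together with $\sum\alpha_k=\infty$, this implies $\lambda\to\lambda^*$ and $\xi\to0$. If $\rho$ is eventually constant, the remaining claims follow directly from Step 2.

Suppose that there are infinitely many increases. At each of them, (3.4) gives $\frac12\gamma\|p\|^2+\rho^-\|r\|^2<2\|\xi\|\|r\|$. Therefore

$$\rho\|r\|\le4\|\xi\|,\qquad \rho\|p\|^2\le16\|\xi\|^2/\gamma .$$

If $s_i>0$ for an active constraint, then $\rho r_i\ge\lambda_i$, which is impossible for large $k$. Thus $\hat s=0$ at late increases, and $\rho\|\hat c\|\to0$ along them.

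Between increases $\rho$ is constant and $\delta_k$ is nonincreasing, so $\rho\|p\|^2\to0$ along the whole sequence. Also

$$\hat c_{k+1}=(1-\alpha_k)\hat c_k+O(\alpha_k^2\|p_k\|^2), \tag{4.2}$$

so $\|\hat c_{k+1}\|\le\max(\|\hat c_k\|,C\|p_k\|^2)$ for a constant $C$. Hence $\rho\|\hat c\|\to0$ along the whole sequence too.

At an iteration without an increase, $\rho r_i=\min(\rho c_i,\lambda_i)$. For an active constraint this eventually equals $\rho c_i$, so $s_i=0$. For an inactive constraint it lies in $[0,\lambda_i]$. In both cases it tends to zero. ∎

We measure the linesearch in units of $\|p\|^2$, writing

$$h=\frac{p^THp}{\|p\|^2},\quad w=\frac{p^TWp}{\|p\|^2},\quad B=w-h,\quad S=\frac{\mu^Ts}{\|p\|^2},\quad D=-\frac{\phi'(0)}{\|p\|^2}.$$

Let $V=B-S$ and $a=\alpha/(1-\alpha)$. By (3.1), $D\ge h/2\ge\gamma/2$.

**Lemma 4.2.** *Uniformly for $0\le\alpha\le1$,*

$$\phi'(\alpha)/\|p\|^2=-(1-\alpha)D+\alpha V+o(1). \tag{4.3}$$

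*On shortened iterations, $D$ and $S$ are bounded, and*

$$V\ge\eta D-o(1),\qquad \alpha(V+\tau D)\ge(1-\alpha)(1-\tau)D-o(1). \tag{4.4}$$

**Proof.** Let $r(\alpha)=c(x+\alpha p)-s-\alpha q$. Then $r(\alpha)=(1-\alpha)r+O(\|p\|^2)$ and $r'(\alpha)=-r+O(\|p\|^2)$. Since $\mu^T(s+q)=0$,

$$\phi(\alpha)=(f-\mu^Tc)(x+\alpha p)+(1-\alpha)\mu^Ts+(1-\alpha)\xi^Tr(\alpha)+\tfrac12\rho\|r(\alpha)\|^2 .$$

The first term has derivative $-p^THp+\alpha p^TWp+o(\|p\|^2)$. The other terms together have derivative

$$-\mu^Ts-(1-\alpha)(2\xi^Tr+\rho\|r\|^2)+O\big((\|\xi\|+\rho\|r\|+\rho\|p\|^2)\|p\|^2\big).$$

Lemma 4.1 and (3.4) now give (4.3).

If the first test in (3.2) fails, integrating (4.3) gives $V\ge(1-2\sigma)D-o(1)$. If the second fails, $V\ge\eta D-o(1)$. By (iv), the latter inequality holds in either case. Since $B$ is bounded and $S\ge0$, it bounds $D$ and $S$. The second inequality in (4.4) is (4.3) combined with the definition of $\tau$. ∎

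A step is thus rejected only when $H$ underestimates the curvature along $p$. We now show that the same error drives the multiplier estimate in a definite direction. Define

$$E(t)=t\|r\|^2-2(\lambda-\lambda^*)^Tr,\qquad E=E(\rho),\qquad G=2w+E/\|p\|^2 .$$

Write $E=E^A+E^I$, separating the active and inactive components.

**Lemma 4.3.** *On shortened iterations, $\hat s=O(\|p\|^2)$, $\mu-\lambda^*=O(\|p\|)$, and*

$$(\mu-\lambda^*)^Tr=(B+o(1))\|p\|^2,\qquad D=G-h+S+o(1). \tag{4.5}$$

*Furthermore, $E=O(\|p\|^2)$, and $\|\hat r\|/\|p\|$ is eventually bounded above and away from zero.*

**Proof.** The bound on $\hat s$ follows from the bound on $S$ and strict complementarity. By (iii), $g-A^T\lambda^*=-Wp+o(\|p\|)$. Hence

$$A^T(\mu-\lambda^*)=(H-W)p+o(\|p\|),$$

and $\mu-\lambda^*=O(\|p\|)$ by linear independence. Multiply this equation by $p^T$ and use $\hat Ap=-\hat c=-\hat r+O(\|p\|^2)$. This gives the first part of (4.5).

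The second part follows from (3.4), and it bounds $G$ and hence $E/\|p\|^2$. Finally, $\hat r=O(\|p\|)$, while $B\ge\eta\gamma/2-o(1)$ and the first part of (4.5) give the lower bound on $\|\hat r\|$. ∎

Conditions (1.2b) and (1.2c) imply $\mu-\lambda^*=o(\|p\|)$. Then (4.4) and (4.5) are incompatible, and we recover the unit steps of [4]. In general, the next lemma shows that $G$ is used up by consecutive rejections.

**Lemma 4.4.** *Let $k\to\infty$ through indices for which iterations $k$ and $k+1$ are both shortened and $1-\alpha_k$ is bounded away from zero. Then eventually $\rho_{k+1}=\rho_k$, and*

$$w_{k+1}=w_k+o(1),\qquad G_{k+1}\le G_k-2a_kB_k+o(1). \tag{4.6}$$

**Proof.** Quantities without an index belong to iteration $k$. By (4.1), $p_{k+1}=(1-\alpha)p+o(\|p\|)$, which proves the claim about $w$. By (4.2) and Lemma 4.3, $\hat r_{k+1}=(1-\alpha)\hat r+O(\|p\|^2)$. Also

$$\lambda_{k+1}-\lambda^*=(1-\alpha)(\lambda-\lambda^*)+\alpha(\mu-\lambda^*).$$

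Using Lemma 4.1 and (4.5), we obtain

$$E^A_{k+1}(\rho)=(1-\alpha)^2E^A-2\alpha(1-\alpha)B\|p\|^2+o(\|p\|^2). \tag{4.7}$$

For an inactive constraint, $\lambda_{k+1,i}=(1-\alpha)\lambda_i$. If $\rho>0$, then $r_{k+1,i}=\lambda_{k+1,i}/\rho$ minimizes $\rho z^2-2\lambda_{k+1,i}z$ over $z$. Comparison with $z=(1-\alpha)r_i$ gives

$$E^I_{k+1}(\rho)\le(1-\alpha)^2E^I. \tag{4.8}$$

If $\rho=0$, both sides vanish. When $\rho_{k+1}=\rho$, we add (4.7) and (4.8), divide by $\|p_{k+1}\|^2$, and use $E=O(\|p\|^2)$. This proves (4.6).

It remains to exclude an increase at iteration $k+1$. We may assume $\rho_k\to\infty$, since otherwise $\rho$ is eventually constant. For large $j$,

$$E^I_j=(\rho_j-2\rho_{j-1})\sum_{i\text{ inactive}}r_{j,i}^2 .$$

This is nonnegative if $j$ is an increase, and nonpositive otherwise. We claim that, for a constant $C$,

$$E^A\ge-C\sqrt\rho\,\|p\|^2. \tag{4.9}$$

If $k$ is not an increase, then $E^A\ge E=O(\|p\|^2)$, and (4.9) holds. If $k$ is an increase, then $\|\xi\|\le\frac12\rho\|r\|$, so

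$$\|\xi+\tfrac12\rho r\|^2\le\tfrac12\rho\,(2\xi^Tr+\rho\|r\|^2)\le\tfrac12\rho D\|p\|^2 .$$

Since $E^A=2\hat r^T(\hat\xi+\frac12\rho\hat r)+O(\|p\|^2)$ and $\hat r=O(\|p\|)$, (4.9) again follows.

Suppose now that $\rho_{k+1}\ge2\rho$ infinitely often. By (4.7), (4.9) and Lemma 4.3, there are positive constants $C_1,C_2$ such that, at those iterations,

$$E_{k+1}\ge E^A_{k+1}(\rho)+\rho\|\hat r_{k+1}\|^2\ge(C_1\rho-C_2\sqrt\rho)\|p\|^2 .$$

This contradicts $E_{k+1}=O(\|p_{k+1}\|^2)$. ∎

**Theorem 4.1.** *Under assumptions* (i)–(iv), *$\delta_{k+N}/\delta_k\to0$ for every integer $N$ such that*

(a) *$N\ge3+\log\kappa/\log(1/\beta)$, if some $\rho_k$ is positive;*

(b) *$N\ge2+8\kappa$, if $\rho_k=0$ for all $k$.*

**Proof.** Suppose that $\delta_{k+N}/\delta_k$ is bounded away from zero along a subsequence. By monotonicity and (4.1), so is $1-\alpha_{k+j}$ for $0\le j<N$. All $N$ of these iterations are therefore shortened.

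Pass to a further subsequence on which the scalar quantities at iteration $k+j$ converge, and give their limits the subscript $j$. The $w_j$ have a common value, which is positive by (4.4). Divide all of $h,B,S,V,D,G$ by this value. The lemmas give

$$h_j\ge1/\kappa,\qquad B_j=1-h_j,\qquad D_j=G_j-h_j+S_j\ge h_j/2,\qquad V_j\ge\eta D_j,$$

and, for $j\le N-2$,

$$G_{j+1}\le G_j-\frac{2(1-\tau)D_jV_j}{V_j+\tau D_j}. \tag{4.10}$$

Since $G_0-1\le D_0-V_0$, we have

$$G_1-1\le\frac{(\tau D_0-V_0)(D_0+V_0)}{V_0+\tau D_0}\le0 .$$

In case (b), $G_j>-S_j>-1$. Each decrement in (4.10) is at least $(1-\tau)D_j>1/(4\kappa)$. Hence $N-2<8\kappa$, a contradiction.

In case (a), $S_j=0$ by Lemma 4.1. Put $t_j=\frac23G_j$. Then $t_j\ge h_j\ge1/\kappa$, so $D_j\ge t_j/2$ and $V_j\ge1-t_j$. Also $t_j\le\frac23$ for $j\ge1$. The decrement in (4.10) increases with both $D_j$ and $V_j$. Therefore, for $j\ge1$,

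$$t_{j+1}\le\beta t_j+\frac{(1-\beta)\tau t_j^2/2}{1-t_j+\tau t_j/2}\le\beta t_j+(1-\beta)\frac{3\tau}{2(1+\tau)}t_j^2\le\beta t_j\Big(1+\tfrac34(1-\beta)t_j\Big).$$

The last inequality is equivalent to $(1-\tau)(1-2\tau)\ge0$. Taking reciprocals and using $1/(1+z)\ge1-z$ gives

$$\frac1{t_{j+1}}-\frac34\ge\frac1\beta\Big(\frac1{t_j}-\frac34\Big).$$

Since $1/t_1\ge\frac32$ and $\beta<\frac23$,

$$\kappa\ge1/t_{N-1}>\tfrac34\beta^{-(N-2)}>\beta^{-(N-3)},$$

which contradicts the choice of $N$. ∎

We do not claim that (b) is sharp. The next section shows that (a) is sharp up to an additive constant.

## 5. A Matching Lower Bound

Consider the convex problem

$$\text{minimize}\ \ x\quad\text{subject to}\quad c(x)=x-\tfrac12x^2\ge0, \tag{5.1}$$

for which $x^*=0$, $\lambda^*=1$ and $W=1$. For small $x<0$, $\lambda>0$ and $0<H\le2$, we have $s=0$ and

$$x+p=-\frac{x^2}{2(1-x)},\qquad \mu=\frac{1+Hp}{1-x}=1+(1-H)x+O(x^2). \tag{5.2}$$

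Thus the iterates remain negative, and $p$ is a quadratically convergent step that does not depend on $H$. For this problem we use the simplified quantities

$$G=\rho+2-2(\lambda-1)/x,\qquad \epsilon=(1+\rho)|x| .$$

**Lemma 5.1.** *Suppose that $x<0$, $0<H\le2$, $|G|\le10(1+\rho)$ and $\epsilon$ is small. Then, uniformly for $0\le\alpha\le1$,*

$$\phi'(\alpha)/x^2=-(1-\alpha)(G-H)+\alpha(1-H)+O(\epsilon). \tag{5.3}$$

*A step with $\alpha\le\frac34$ multiplies $x$ by $1-\alpha+O(\epsilon)$. With $\rho$ unchanged, it replaces $G$ by $G-2a(1-H)+O(\epsilon)$. All implied constants are absolute.*

**Proof.** We have $\lambda-1=\frac12(\rho+2-G)x=O(\epsilon)$. Substituting this and (5.2) in (3.4) gives $-\phi'(0)/x^2=G-H+O(\epsilon)$. The errors in the derivation of (4.3) are here $O(\epsilon x^2)$, which proves (5.3).

After the step, $x$ becomes $(1-\alpha)x+O(x^2)$, and $\lambda-1$ becomes $(1-\alpha)(\lambda-1)+\alpha(1-H)x+O(x^2)$. Their ratio gives the new $G$. ∎

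**Theorem 5.1.** *Let $\kappa>\frac32$ and $0\le\tau\le\eta$, and put*

$$R=\Big\lceil\frac{\log(2\kappa/3)}{\log(1/\beta)}\Big\rceil .$$

*Let shortened iterations take the first $\alpha$ with $\phi'(\alpha)=\tau\phi'(0)$. For any initial penalty parameter and every $x_0<0$ sufficiently near zero, there are $H_k\in[1/\kappa,2]$ for which NPSQP applied to* (5.1) *has the following properties.*

(a) *$x_k\to0$, $x_k+p_k=O(x_k^2)$, $\rho_k\to\infty$, and* (1.2b) *holds.*

(b) *Iteration $k$ takes a unit step if and only if $R+1$ divides $k$.*

(c) *$|x_{k+R}|\ge\frac15|x_k|$ whenever $k\equiv1\pmod{R+1}$.*

**Proof.** We first define an ideal sequence of rejections. Since $\frac23\beta^{R-1}>1/\kappa$, we can choose $\omega\in(\frac12,\frac23)$ such that $\theta=1-2(1-\tau)(1-\omega)$ satisfies $\omega\theta^{R-1}>1/\kappa$. Let $\Gamma_0=1$, and for $0\le j<R$ define

$$h_j=\omega\Gamma_j,\qquad D_j=\Gamma_j-h_j,\qquad B_j=1-h_j,$$
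$$a_j=\frac{(1-\tau)D_j}{B_j+\tau D_j},\qquad\Gamma_{j+1}=\Gamma_j-2a_jB_j .$$

Then $0<\theta\Gamma_j\le\Gamma_{j+1}<\Gamma_j$. Consequently

$$h_j>1/\kappa,\qquad D_j>h_j/2,\qquad B_j\ge D_j,\qquad B_j>\tfrac13. \tag{5.4}$$

In particular $a_j\le1$, and $\sum a_j<\frac32$ by telescoping.

The run consists of iteration $0$ followed by *rounds* of $R+1$ iterations. Let $\bar\epsilon$ be the value of $\epsilon$ at the iteration preceding a round. Our inductive hypothesis is that the round begins with $G=1+O(\bar\epsilon)$ and $\epsilon=O(\bar\epsilon^2)$. Constants may now depend on $\kappa$, $\tau$, $\sigma$ and $\eta$, but not on the round.

*The first $R$ iterations of a round.* Use $H=h_0,\dots,h_{R-1}$ in turn, and suppose that $G=\Gamma_j+O(\bar\epsilon)$. By (5.3) and (5.4), the test (3.1) holds without an increase, and the second test in (3.2) fails.

The linesearch returns $a=a_j+O(\bar\epsilon)$. This step satisfies (3.3), because

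$$\phi(\alpha)-\phi(0)=\big(\tfrac12(1+\tau)+O(\bar\epsilon)\big)\alpha\phi'(0).$$

By Lemma 5.1, the next $G$ is $\Gamma_{j+1}+O(\bar\epsilon)$. Over these $R$ iterations, $x$ is multiplied by $\prod(1+a_j)^{-1}+O(\bar\epsilon)$. Since the product exceeds $e^{-3/2}>\frac15$, we obtain (c).

*The last iteration of a round.* The current value $G^-$ of $G$ is $\Gamma_R+O(\bar\epsilon)$, where $0<\Gamma_R<1$. Put $\rho'=\max(\rho^-+2-G^-,\,2\rho^-)$. Using (5.2), choose $H$ so that

$$\mu=1+\tfrac12(\rho'+1)(x+p). \tag{5.5}$$

This requires $H=1+O(\epsilon)$. By (5.3), the test (3.1) fails with $\rho^-$. Since $2|\xi|/|c|=\rho^-+2-G^-+O(\epsilon)$, Step 2 sets $\rho=\rho'+O(\epsilon)$.

With this penalty parameter, $G-H\ge1-O(\epsilon)$ and $1-H=O(\epsilon)$. So (5.3) shows that (3.2) holds, and the unit step is taken. By (5.5), the new $G$ is $1+O(\epsilon)$, where $\epsilon$ belongs to this iteration. By (5.2), the new $\epsilon$ is $O(\epsilon^2)$. The inductive hypothesis is restored, and $\bar\epsilon$ is at least halved if it was small enough.

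*Iteration $0$.* Here $\xi=0$, so there is no increase. Choose $H$ by (5.5) with $\rho'$ equal to the initial penalty parameter. The unit step is accepted as above, and the first round starts with $G=1$.

This proves (b), and also $x_k\to0$. The penalty parameter is positive after the first round and at least doubles in each round. Finally, $|\lambda-1|\ge\frac12\rho^-|x|$ for $k\ge1$, whereas $\mu-1=O(x)$. Hence (1.2b) holds. ∎

These runs satisfy (1.2a) and (1.2b), so (1.2c) cannot be dropped from the unit-step results of [4]. Each round only squares the error, up to a constant factor. The linesearch therefore lowers the R-order from $2$ to $2^{1/(R+1)}$.

**Corollary 5.1.** *Fix $\sigma\le\frac14$, $\eta$, $\tau$ and $\kappa>\frac32$. Let $N^*$ be the least $N$ such that every run with these parameters that satisfies* (i)–(iii) *and has some $\rho_k>0$ converges $N$-step Q-superlinearly. Then*

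$$\frac{\log\kappa}{\log(1/\beta)}<N^*<\frac{\log\kappa}{\log(1/\beta)}+4 .$$

**Proof.** The upper bound follows from Theorem 4.1(a). Theorem 5.1 gives $N^*\ge R+1$, which exceeds the left-hand side because $1/\beta>\frac32$. ∎

For an exact linesearch, $N^*$ is thus within four of $\log_3\kappa$.

## 6. Examples of Linear Convergence and Cycling

We now show that three features of Theorem 4.1 are needed: the growth rule for $\rho$, assumption (iii), and the assumption that the iterates converge. The statements concern the algorithms as specified here, and make no claim about particular codes.

### 6.1. Minimal increases of the penalty parameter

Suppose that Step 2 increases $\rho$ only to the least value satisfying (3.1). For a single constraint, this agrees with the rule of SNOPT [3] and OpenSQP [5] whenever an increase is required.

**Theorem 6.1.** *Apply this variant to* (5.1), *with zero initial penalty parameter and $H_k\equiv h\in(0,\frac12]$. For every $x_0<0$ sufficiently near zero and any steplengths allowed by Step 3, every iteration is shortened, and*

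$$1-\tfrac32h<x_{k+1}/x_k<1-\tfrac14h .$$

**Proof.** Let $B=1-h$. We show by induction that, after Step 2, $G=h+D+O(\epsilon)$, where $D=h$ for $k=0$ and $D=h/2$ for $k\ge1$. For $k=0$ this follows from $\lambda_0=\mu_0$.

Since $B\ge D$, (5.3) shows that the unit step is rejected. By (3.3), $\alpha$ lies within $O(\epsilon)$ of

$$\Big[\frac{(1-\eta)D}{D+B},\ \frac{(1+\eta)D}{D+B}\Big]\subset\big(\tfrac14h,\tfrac32h\big).$$

This gives the bounds on $x_{k+1}/x_k$. It also gives $a<3$ and $aB\ge(1-\eta)D/(1+\eta)-O(\epsilon)>D/3$.

By Lemma 5.1, the next $G$ is at most $\frac43h+O(\epsilon)$. Hence (3.1) fails, and the least increase restores $G=\frac32h+O(\epsilon)$. This increase is at most $2aB+O(\epsilon)\le7$. Therefore

$$\epsilon_k\le(1+7k)(1-h/4)^k|x_0|,$$

which stays uniformly small if $|x_0|$ is small. ∎

The directions are quadratically convergent, yet the linear rate can be made arbitrarily close to one. Theorem 4.1 shows that doubling prevents this.

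### 6.2. Two-step superlinear directions

**Theorem 6.2.** *Let $\rho\in[0,\frac34)$ be the initial penalty parameter. Apply NPSQP, with an exact linesearch on shortened iterations, to*

$$\underset{z,y}{\text{minimize}}\ \ y+\tfrac12z^2+\tfrac12(\tfrac34-\rho)y^2\quad\text{subject to}\quad y\ge0,$$

*using*

$$H_k=\begin{pmatrix}1&(-1)^k\\(-1)^k&\frac94-\rho\end{pmatrix},\qquad x_0=y_0\begin{pmatrix}-\frac12\\1\end{pmatrix},\qquad -1<y_0<0 .$$

*Then $\lambda_k=\mu_k=\lambda^*$ and $\delta_{k+1}=\frac12\delta_k$ for all $k$. The reduced Hessian is exact, and two unit steps from any iterate would reach $x^*$.*

**Proof.** Let $e=(-1)^k$, and suppose that $x_k=y_k(-e/2,\,1)$. Then $p=y_k(3e/2,\,-1)$ and $\mu=1$ satisfy (1.1). With $\lambda=1$ and $s=0$,

$$\phi(\alpha)=\tfrac12y_k^2(1-3\alpha+3\alpha^2).$$

Since $\xi=0$, (3.1) holds without an increase. Since $\phi(1)=\phi(0)$, the unit step is rejected. The minimizer $\alpha=\frac12$ gives $x_{k+1}=\frac12y_k(e/2,\,1)$, which completes the induction.

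A unit step would reach $(ey_k,0)$, and from there the QP step is $(-ey_k,0)$. ∎

Thus (iii) cannot be weakened to Powell's condition on the reduced Hessian, even with exact multipliers.

### 6.3. A zero penalty parameter

Theorem 4.1 of [4] asserts that $p_k\to0$ under the following hypotheses: the iterates and derivatives are bounded, our assumption (ii) holds, and each QP has a solution with independent active constraints and strict complementarity. The proof uses the claim that resetting $s$ cannot increase $L$. This is correct for $\rho>0$, when the reset minimizes $L$ over $s\ge0$. It is false for $\rho=0$. Moreover, $r=0$ at feasible points when $\rho=0$, so (3.4) shows that the penalty parameter stays zero while the iterates are feasible. The same reset appears in [5, 12].

**Theorem 6.3.** *For every $0<\sigma\le\eta<\frac12$, NPSQP with zero initial penalty parameter can cycle through feasible nonstationary points while the hypotheses above hold. This can happen*

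(a) *with $H_k\equiv I$, arbitrarily near a solution satisfying the second-order sufficient conditions;*

(b) *with $H_0=I$ and BFGS updates, from an open set of starting points.*

**Proof.** (a) Minimize $y+2z^2$ subject to $y+z^2\ge0$. The only Kuhn-Tucker point is the origin, where $\lambda^*=1$ and the reduced Hessian is $2$. At $(z,y)=(t,3t^2)$ with $t\ne0$, the QP gives $p=(-2t,0)$ and $\mu=1$. Hence

$$\phi(\alpha)=t^2(5-8\alpha+4\alpha^2).$$

The unit step satisfies (3.2) and leads to $(-t,3t^2)$. The reset then raises $L$ from $t^2$ back to $5t^2$, and the next step returns to the starting point.

(b) Let $f(x)=\frac12x^2$ and $c=(u,v)$. Here $u$ and $v$ are smooth, positive, even functions, affine near $1$ and near $2$, with

$$u(1)=16,\quad u'(1)=1,\quad u(2)=4,\quad u'(2)=4,$$
$$v(1)=3,\quad v'(1)=1,\quad v(2)=16,\quad v'(2)=-1 .$$

The only Kuhn-Tucker point is $0$. After a unit step, the BFGS update sets $H$ to the secant slope of $f'-\mu^Tc'$. Since $\rho=0$ and $r=0$,

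$$\phi(1)=f(x+p)-\mu^Tr(1),$$
$$\phi'(1)=g(x+p)\,p-\mu^T\big(A(x+p)-A(x)\big)p-\xi^Tr(1).$$

Starting at $x_0=2$, we obtain the following iterations.

| $x$ | $H$ | $p$ | $\mu$ | $r(1)$ | $\phi'(0)$ | $\phi(1)-\phi(0)$ | $\phi'(1)$ | next $H$ |
|---|---|---|---|---|---|---|---|---|
| $2$ | $1$ | $-1$ | $(\frac14,0)$ | $(16,-14)$ | $-2$ | $-\frac{11}2$ | $-\frac74$ | $\frac14$ |
| $1$ | $\frac14$ | $-3$ | $(0,\frac14)$ | $(-9,16)$ | $-3$ | $-\frac52$ | $-\frac14$ | $1$ |

Both steps satisfy (3.2) strictly. By symmetry the table repeats at $-2$ and $-1$. The only change is that $\xi=(\frac14,-\frac14)$ in the first row from then on, which lowers $\phi'(1)$ to $-\frac{37}4$. The iterates therefore cycle through $2,1,-2,-1$.

If $x_0$ is near $2$, then $x_1=1$ exactly, because $u$ is affine there. By continuity the same constraints are active and the same tests hold. Hence $x_2=-2$, and $H_2=1$ because $v'(1)=v'(-2)$. The run then joins the cycle. ∎

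In (b), the ratio $H_{k+1}/H_k$ always exceeds $\frac15$, so Powell's damping of the update [8] is never invoked. A positive initial penalty parameter makes the claim about the reset valid. It also places every run satisfying (i)–(iv) under the sharp bound of Theorem 4.1(a).
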